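# Completeness of tensor-reduced atomic density representations from a determinant and a mirror

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor-reduced representations describe an atomic environment by mixing its element and radial indices into channels and coupling each channel only to itself. Darby *et al.* showed, in a Letter and its erratum, that these features recover the atomic cluster expansion up to correlation order three and fail to do so from order four. They also showed that independent mixing in each factor restores completeness. We give a short proof of all three statements that uses no tensor decomposition theorem, no 3j symbols and no angular momentum recoupling. The proof also shows that almost every choice of weights works, with an explicit number of channels.

---

Many machine learned interatomic potentials are built from invariant correlations of the neighbour density, such as the SOAP power spectrum [1] and the atomic cluster expansion (ACE) [2,3]. With $N$ radial functions and $S$ chemical elements, the number of features of correlation order $\nu$ grows as $(NS)^\nu$. The tensor-reduced features of Darby *et al.* [4] replace the element and radial indices by a single channel index, and they form the product basis of MACE [5]. It is therefore important to know whether adding channels eventually recovers every ACE model.

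Ref. [4] claimed that it does at every order. The erratum [6] corrected this: with weights shared between the factors, the claim holds for $\nu\le3$ and fails for $\nu\geq4$. The corrected proof expands the model parameters in symmetric rank-one tensors [7] and introduces a representation of a permutation group on the space of couplings. It then evaluates this representation using the triangle rule and the exchange signs of the 3j and Clebsch–Gordan coefficients. Related work has resolved the permutation symmetry of ACE couplings by Schur–Weyl duality [8], and has proved completeness for a variant of MACE with separate mixing in each factor [9].

In this paper we prove the corrected theorem directly, by viewing a reduced feature as a polynomial in its *weights*. A determinant identifies the span of the features, a mirror shows that nothing is lost for $\nu\le 3$, and expanding a square shows what is lost for $\nu\ge4$. The first two devices are familiar elsewhere. The determinant is the usual genericity argument for row-wise tensor products and random interpolation [10,11]. The mirror is applied in a frame aligned with a bond, as in the two-centre integrals of Slater and Koster [12] and the convolutions of Passaro and Zitnick [13].

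We merge the element and radial indices into $n=1,\dots,Q$, with $Q=NS$, and drop the label of the central atom. An environment is any finite collection of neighbours within the cutoff, and its density projections are the vectors

$$A_{nl}=\sum_j R_{nl}(r_j,Z_j)\,Y_l(\hat{\boldsymbol r}_j)\in\mathbb R^{2l+1},\qquad l\le l_{\max}. \tag{1}$$

Here $Y_l$ lists the real spherical harmonics of degree $l$. Complex harmonics differ only by a change of basis within each $l$. As usual, the $R_{nl}$ are continuous and, for each $l$, linearly independent.

A *coupling* of the degrees $\boldsymbol l=(l_1,\dots,l_\nu)$ is a multilinear form $\mathcal C$, with one slot for each $\mathbb R^{2l_t+1}$, that is invariant under rotations and reflections. The generalised Clebsch–Gordan coefficients are a basis of such forms, but we need only this definition. Each coupling gives ACE features $B_{\boldsymbol n}$, *tensor decomposition* features $\tilde B_k$ and *tensor sketch* features $\hat B_k$:

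$$B_{\boldsymbol n}=\mathcal C(A_{n_1l_1},\dots,A_{n_\nu l_\nu}), \tag{2}$$

$$\tilde B_k=\mathcal C\Big(\sum_n W^{kl_1}_nA_{nl_1},\ \dots,\ \sum_n W^{kl_\nu}_nA_{nl_\nu}\Big), \tag{3}$$

$$\hat B_k=\mathcal C\Big(\sum_n W^{1k}_nA_{nl_1},\ \dots,\ \sum_n W^{\nu k}_nA_{nl_\nu}\Big), \tag{4}$$

where $k=1,\dots,K$. The weights depend on the degree of a slot in Eq. (3), and on its position in Eq. (4).

**Theorem.**

(i) *If $\nu\le3$ and $K\ge Q^\nu$, then for almost every choice of weights the $\tilde B_k$ span the same space as the $B_{\boldsymbol n}$.*

(ii) *The same holds for the $\hat B_k$ at every $\nu$.*

(iii) *If $Q\ge2$ and $l_{\max}\ge1$, then at every $\nu\ge4$ some ACE feature is not a linear combination of tensor decomposition features, whatever their number, orders, couplings and weights.*

A truncated ACE basis involves finitely many couplings. In (i) and (ii), a single Gaussian draw of the weights therefore serves all of them at once, with probability one.

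First, we find the span of the reduced features. Expand Eq. (3) by multilinearity and collect equal monomials in the weights $W^k$ of channel $k$:

$$\tilde B_k=\sum_{\boldsymbol n}\Big(\prod_t W^{kl_t}_{n_t}\Big)B_{\boldsymbol n}=\sum_{\mu=1}^{M}p_\mu(W^k)\,G_\mu . \tag{5}$$

The $p_\mu$ are $M\le Q^\nu$ distinct monomials, and $G_\mu$ is the sum of the $B_{\boldsymbol n}$ that multiply $p_\mu$. Now consider

$$\det\big[p_\mu(W^k)\big]_{k,\mu=1}^{M}=\sum_{\sigma\in S_M}\operatorname{sgn}(\sigma)\prod_{k=1}^M p_{\sigma(k)}(W^k). \tag{6}$$

Each channel has its own variables, so the terms on the right are distinct monomials and none cancel. The determinant is thus a nonzero polynomial, and so is nonzero almost everywhere. Wherever it is nonzero, Eq. (5) can be solved for the $G_\mu$, giving

$$\operatorname{span}\{\tilde B_k\}=\operatorname{span}\{G_\mu\}. \tag{7}$$

The same argument applies to Eq. (4). There each $\boldsymbol n$ has its own monomial $\prod_tW^{tk}_{n_t}$, so the $G_\mu$ are the $B_{\boldsymbol n}$ themselves. This proves (ii).

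Next, we prove (i). In Eq. (5), two tuples $\boldsymbol n$ share a monomial exactly when they are related by exchanging entries between slots of equal degree. It suffices to show that such an exchange leaves $B_{\boldsymbol n}$ unchanged, since each $G_\mu$ is then a positive multiple of every one of its terms.

Let $\nu=3$ and, relabelling the slots, let $l_1=l_2$. By Eq. (1), the third argument of $\mathcal C$ is a linear combination of vectors $Y_{l_3}(\hat{\boldsymbol r})$. We therefore need only show that the bilinear form

$$F(a,b)=\mathcal C\big(a,b,Y_{l_3}(\hat{\boldsymbol r})\big) \tag{8}$$

is symmetric. Since $\mathcal C$ is invariant, we may take $\hat{\boldsymbol r}$ along the polar axis. Then $F$ is invariant under every rotation and reflection that fixes $\hat{\boldsymbol r}$. Let $e_m$ be the standard basis, where $e_m$ corresponds to $\cos m\phi$ for $m\ge0$ and to $\sin|m|\phi$ for $m<0$.

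- A rotation by $\gamma$ about the axis sends $e_m$ to $\cos(m\gamma)e_m\pm\sin(m\gamma)e_{-m}$. Averaging over $\gamma$ gives $F(e_m,e_{m'})=0$ whenever $|m|\ne|m'|$.
- The mirror $\phi\mapsto-\phi$ fixes the cosines and negates the sines. Hence $F(e_m,e_{-m})=0$ for $m\neq0$.

So $F$ is diagonal, and therefore symmetric. For $\nu=2$ the same argument applies to $F=\mathcal C$, and for $\nu=1$ there is nothing to exchange. This proves (i).

Finally, we prove (iii). The components of the $A_{nl}$ may be treated as independent variables, for the following reason. The one-particle functions in Eq. (1) are linearly independent, so there are single-neighbour environments whose full vectors of projections $v_1,\dots,v_d$ form a basis. Putting $q_j$ atoms on the $j$th of these sites gives $\sum_jq_jv_j$, and a polynomial that vanishes for all nonnegative integers $q_j$ is zero. Coincident atoms are allowed here by continuity.

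Set every projection to zero except the scalar $s=A_{1,0}$ and the ordinary three-dimensional vectors $a=A_{1,1}$ and $b=A_{2,1}$. Suppose that the ACE feature

$$s^{\nu-4}(a\cdot b)^2 \tag{9}$$

is a linear combination of features (3). By homogeneity, we may keep only those with four slots of degree $1$ and $\nu-4$ slots of degree $0$. Each of these equals $s^{\nu-4}$ times a homogeneous quartic invariant of *one* vector $u=\alpha a+\beta b$, where $\alpha=W^{k1}_1$ and $\beta=W^{k1}_2$. Such an invariant is a multiple of

$$|u|^4=\big(\alpha^2|a|^2+2\alpha\beta\,a\cdot b+\beta^2|b|^2\big)^2. \tag{10}$$

The part of Eq. (10) that is quadratic in both $a$ and $b$ is $2\alpha^2\beta^2\big[|a|^2|b|^2+2(a\cdot b)^2\big]$. Comparing these parts gives

$$(a\cdot b)^2=\kappa\,\big[\,|a|^2|b|^2+2(a\cdot b)^2\big] \tag{11}$$

for some constant $\kappa$. Orthogonal unit vectors force $\kappa=0$, and then $a=b\ne0$ gives a contradiction. This proves (iii). ∎

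Table I compares the two proofs. The Supplemental Material deduces the accompanying statements of Refs. [4,6] and shows that $K\geq Q^3$ cannot be improved at $\nu=3$.

**Table I.** Ingredients of the two proofs.

| Step | Refs. [4,6] | This work |
|---|---|---|
| Span of the reduced features | Rank-one tensor expansions and the permutation action on couplings | One determinant, Eq. (6) |
| Completeness for $\nu\le3$ | Multiplicity one, the 3j sign rule and parity | The form (8) is diagonal |
| Failure for $\nu\ge4$ | Clebsch–Gordan recoupling of $(1,1,2,2)$ | One square, Eq. (10) |

In conclusion, reduced features span exactly their own coefficients as polynomials in the weights. Sharing the weights adds together ACE features that differ by exchanges between slots of equal degree. Up to order three a mirror makes those features equal, while at order four even the square of a power spectrum component is out of reach. These results concern exact linear spans. They do not address accuracy at small $K$ or the expressivity of multi-layer networks.

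## Supplemental Material

The proof of the theorem does not depend on anything below.

### The span at arbitrary order

Let $P\mathcal C$ be the average of $\mathcal C$ over the permutations of slots of equal degree. If $\boldsymbol n$ labels a term of $G_\mu$, then $G_\mu$ is a positive multiple of $(P\mathcal C)(A_{n_1l_1},\dots,A_{n_\nu l_\nu})$. By Eq. (7), the tensor decomposition features therefore span exactly the ACE features whose couplings are fixed by these permutations. This gives the restriction found in Ref. [6] and shows that there is no other.

The example $\boldsymbol l=(1,1,2,2)$ of Ref. [6] can be written without recoupling. Represent the degree-two arguments by traceless symmetric matrices $U,V$ and take $\mathcal C=a\cdot(UV-VU)b$. This coupling is nonzero and odd under $a\leftrightarrow b$, so $P\mathcal C=0$ and all its $\tilde B_k$ vanish.

### Other forms of the decomposition

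Ref. [4] also expands the parameters as

$$c_{\boldsymbol{nl}}=\sum_k\lambda_k\prod_tW^{kl_t}_{n_t}, \tag{12}$$

with $\lambda_k$ independent of $\boldsymbol l$ and the coupling label held fixed. For $\nu\le3$, define the couplings of a reordered $\boldsymbol l$ by reordering the slots. The mirror argument makes this consistent. Then $B_{\boldsymbol n}$ is unchanged by joint permutations of the pairs $(n_t,l_t)$, so $c$ can be averaged over these permutations without altering the model. After averaging, $c_{\boldsymbol{nl}}$ depends only on the monomial $p_\mu=\prod_tW^{l_t}_{n_t}$. Eq. (12) becomes $c_\mu=\sum_k\lambda_kp_\mu(W^k)$. By Eq. (6), it is solvable for almost all weights once $K$ reaches the number of monomials of degree $\nu$.

To mix the elements only, separate the element index $z$ from the radial index $n$ and use weights $W^{knl}_z$. The proof of (i) then applies with $S$ in place of $Q$, since tuples that share a monomial still differ only between slots of equal degree.

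### Inner products of the sketch

Let the weights in Eq. (4) be independent, with mean zero and variance one. Independence of the slots gives

$$\mathbb E\Big[\prod_tW^{tk}_{n_t}W^{tk}_{n'_t}\Big]=\delta_{\boldsymbol{nn}'}.$$

For any two environments $X$ and $X'$, the expansion in the weights then yields the unbiasedness statement of Ref. [4]:

$$\mathbb E\big[\hat B_k(X)\hat B_k(X')\big]=\sum_{\boldsymbol n}B_{\boldsymbol n}(X)B_{\boldsymbol n}(X'). \tag{13}$$

### Number of channels

Let $l_{\max}\ge3$. By the triangle rule, the degrees $(1,2,3)$ have exactly one coupling up to scale. Its $Q^3$ ACE features are linearly independent, because each involves a different triple of the independent vectors $A_{nl}$. By homogeneity, only the $K$ features $\tilde B_k$ of this coupling can contribute to them. No fixed choice of weights can therefore be complete at $\nu=3$ with $K<Q^3$.

### Equivariant targets

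Ref. [6] states two failures for equivariant outputs without proof. Both follow as in (iii), keeping only $a$ and $b$, so that each channel sees the single vector $u=\alpha a+\beta b$. Invariance under rotations about $u$ forces any vector output to be parallel to $u$.

A cubic polar vector is therefore a multiple of $|u|^2u$. Its part that is quadratic in $a$ and linear in $b$ is $\alpha^2\beta\,[\,|a|^2b+2(a\cdot b)a\,]$, so $(a\cdot b)a$ is missed at $\nu=3$.

An axial vector parallel to $u$ is reversed by a mirror that fixes $u$, and must vanish. Hence $a\times b$ is missed at $\nu=2$.
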